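# First-Order Developments at a Degenerate Minimum: Matching Complexity Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider convex functions whose first-order development at the minimizer has a remainder lying between two distinct multiples of the squared norm. The subdifferential at the minimizer lies in the unit ball and approximates its tangent cone at $0$ within $\theta\delta$ on the ball of radius $\delta$. We prove that the worst-case number of subgradients needed to reach a small accuracy $\varepsilon$, uniformly in the dimension, is of order $\min\{1/\varepsilon,\ 1/(\delta\sqrt\varepsilon)+\theta^2/\varepsilon\}$. When the subdifferential coincides with a cone on a fixed ball, the order is therefore $1/\sqrt\varepsilon$. The lower bound holds for randomized methods and strongly convex functions. It also applies to approximating a single subgradient of the tangential regularization of Lemaréchal and Sagastizábal.

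*Keywords:* first-order developments, tangent cones, regularization, strict complementarity, oracle complexity.

*Mathematics Subject Classification:* 90C25, 90C60, 52A41.

## 1. Introduction

Lemaréchal and Sagastizábal [5] study convex functions $\varphi$ whose first-order development at a point $z$ has a quadratic remainder. Given $g_0\in\partial\varphi(z)$, they regularize $\varphi$ along the tangent cone $T$ to $\partial\varphi(z)$ at $g_0$. The regularized function behaves at $z$ like a smooth one: it is differentiable there, and its subdifferential grows at most linearly (their Propositions 4.1 and 4.2). This holds for every cone $T$. Only their last theorem asks $g_0$ to lie in the relative interior of $\partial\varphi(z)$.

Since such regularizations are meant for minimization, one would like to go a step further. Can a function with this development be minimized as cheaply as a smooth one, wherever $g_0$ lies? We show that it cannot, and we determine how much can be gained.

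After subtracting a linear function, $g_0=0$ and $z$ is a minimizer. Put $S:=\partial\varphi(z)$, so that $\varphi'(z;\cdot)$ is the support function $\sigma_S$. For $C>1$, $\delta\in\,]0,1/2]$ and $\theta\in[0,1]$, let $\mathcal F(C,\delta,\theta)$ be the class of finite convex functions, on any $\mathbb R^n$, for which $\|z\|\le1$, $S\subset B(0,1)$ and

$$\sigma_S(h)+\tfrac12\|h\|^2\ \le\ \varphi(z+h)-\varphi(z)\ \le\ \sigma_S(h)+\tfrac C2\|h\|^2\quad\text{for all }h,\tag{1}$$

$$\operatorname{dist}(s,S)\le\theta\delta\quad\text{for all }s\in T\cap B(0,\delta).\tag{2}$$

Condition (1) is a global, normalized form of the growth conditions in [5]. Condition (2) measures the loss in replacing $S$ by $T$, which is the passage from (13) to (15) in [5]. It is vacuous for $\theta=1$. For $\theta=0$ it says that $S$ and $T$ coincide in $B(0,\delta)$.

A *method* queries an oracle at points of its choice and then returns a point $y$. Let $Q(\varepsilon)$ be the least $k$ such that, in every dimension, some randomized method with $k$ queries achieves $\varphi(y)-\varphi(z)\le\varepsilon$ with probability at least $1/2$ on each function of the class.

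**Theorem 1.1.** *There are $c,c',\varepsilon_0>0$, depending only on $C$, such that for $0<\varepsilon\le\varepsilon_0$*

$$c\,\mu(\varepsilon)\le Q(\varepsilon)\le c'\mu(\varepsilon),\qquad \mu(\varepsilon):=\min\Big\{\frac1\varepsilon,\ \frac1{\delta\sqrt\varepsilon}+\frac{\theta^2}{\varepsilon}\Big\}.$$

*The lower bound holds even if the oracle returns $\varphi(x)$ and all of $\partial\varphi(x)$, and $\varphi$ is strongly convex. The upper bound is attained by a deterministic method that knows $C,\delta,\theta$ and receives one arbitrary subgradient per query.*

The hard functions depend on $\varepsilon$, and their dimension is polynomial in $1/\varepsilon$. Some growth of the dimension is unavoidable, since cutting-plane methods converge linearly in fixed dimension.

The order $1/\varepsilon$ is classical for strongly convex Lipschitz functions [10]. The standard example $\max_{i\le k}x_i+\frac12\|x\|^2$ satisfies (1), but its subdifferential is a simplex of inradius about $1/k$. It therefore says nothing about $\theta=0$ with $\delta$ fixed.

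The closest positive result is that of Davis and Jiang [2]. They obtain a local dimension-free bound $O(\log^3(1/\varepsilon))$ under quadratic growth and the existence of a suitable active manifold; see also [4] and [6]. For convex functions their hypotheses force $0\in\operatorname{ri}S$, that is, strict complementarity. The linear rates of [7] and [13] depend on the number of smooth pieces of $\varphi$. Rates of order $1/\sqrt\varepsilon$ are known when a saddle representation is available [11].

To our knowledge, both sides of Theorem 1.1 are new for $\theta=0$. Without strict complementarity, no dimension-free polylogarithmic bound exists, even when $S$ is exactly a cone on a fixed ball and $C$ is close to $1$. On the other hand, the classical $1/\varepsilon$ improves to its square root, with no manifold and no bound on the number of pieces.

Section 2 constructs the subdifferentials needed for the lower bound. Section 3 proves Theorem 1.1 and treats sets $S$ having contact of a given order with $T$. Section 4 returns to the regularizations of [5].

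Throughout, $N$ is the polar cone of $T$, and $h=h_T+h_N$ is Moreau's decomposition. In particular $\|h_T\|=\operatorname{dist}(h,N)$. Numerical constants have not been optimized.

## 2. On convex sets close to their tangent cone

We first record two elementary facts. Part (ii) is the implication (16) ⇒ (17) of [5], with an explicit constant.

**Proposition 2.1.** *Let $\varphi\in\mathcal F(C,\delta,\theta)$. For every $h$:*

*(i) $\sigma_S(h_N)=0$ and $\sigma_S(h)\ge\delta\|h_T\|-\theta\delta\|h\|$;*

*(ii) $\operatorname{dist}(g,S)\le2C\|h\|$ for all $g\in\partial\varphi(z+h)$.*

*Proof.* (i) The equality follows from $0\in S\subset T$. For the inequality we may assume $h_T\neq0$, and we apply (2) to $s=\delta h_T/\|h_T\|$.

(ii) For a unit vector $e$, (1) and the sublinearity of $\sigma_S$ give

$$\|h\|\langle g,e\rangle\le\varphi(z+h+\|h\|e)-\varphi(z+h)\le\|h\|\sigma_S(e)+2C\|h\|^2 .$$

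For $h\ne0$, divide by $\|h\|$ and maximize $\langle g,e\rangle-\sigma_S(e)$ over $e$. The case $h=0$ is trivial. ∎

The lower bound requires sets which contain $0$, but whose support points can be chosen, for many steps, in a hyperplane missing $0$.

**Definition 2.2.** Let $\{0\}=V_0\subset V_1\subset\dots\subset V_k$ be Euclidean spaces and $w\in V_k$. Let $S\subset V_k$ be compact and convex, with $0\in S\subset B(0,1)$. We call $(S,w)$ a *chain of length $k$* if, for each $t\in\{1,\dots,k\}$ and $x\in V_{t-1}$, there is $s\in S\cap V_t$ with

$$\langle s,x\rangle=\sigma_S(x)\quad\text{and}\quad\langle w,s\rangle=1.$$

Necessarily $\|w\|\ge1$. The smaller $\|w\|$ is, the stronger the resulting lower bound. The simplex $\operatorname{conv}\{0,e_1,\dots,e_k\}$ gives $\|w\|=\sqrt k$, but it is far from its tangent cone.

In the next two constructions, $e_1,\tilde e_1,\dots,e_k,\tilde e_k$ is an orthonormal basis, and $V_t$ is spanned by the first $t$ pairs.

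**Proposition 2.3.** *For each $k\ge1$ and $\delta\in\,]0,1/2]$ there is a chain of length $k$ with $T\cap B(0,\delta)\subset S$ and $\|w\|^2\le\max\{8k,\,32\delta^2k^2\}$.*

*Proof.* Put $M:=\max\{1,2\delta\sqrt k\}$. For $s=\sum_i(\alpha_ie_i+\beta_i\tilde e_i)$, define

$$\ell_t(s):=\sum_{i\le t}(\alpha_i-M\beta_i),\qquad \pi_t(s):=\max\Big\{\Big(\sum_{i\le t}\alpha_i^2\Big)^{1/2},\ \frac1M\sum_{i\le t}|\alpha_i|\Big\}.$$

Set

$$T:=\{s:\ \alpha\ge0,\ \beta\ge0,\ \pi_t(s)\le\ell_t(s)\text{ for }t=1,\dots,k\},\qquad S:=\{s\in T:\ \pi_k(s)\le\tfrac12\}.$$

Each $\pi_t$ is a seminorm, so $T$ is a closed convex cone and $S$ is closed and convex.

On $T$ we have $M\sum\beta_i\le\sum\alpha_i\le M\pi_k(s)$. Hence $\|s\|^2\le2\pi_k(s)^2$, and $S\subset B(0,1)$. Moreover

$$\pi_k(s)\le\max\{1,\sqrt k/M\}\|s\|\le\|s\|/(2\delta).$$

Thus $T\cap B(0,\delta)\subset S\subset T$, and $T$ is indeed the tangent cone to $S$ at $0$.

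Take $w:=2\sum_i(e_i-M\tilde e_i)$. Then $\langle w,s\rangle=2\ell_k(s)$ and $\|w\|^2\le8kM^2$, which is the announced bound.

Now let $x\in V_{t-1}$. If $\sigma_S(x)=0$, the point $s=e_t/2$ has the required properties. Otherwise, let $s$ maximize $\langle\cdot,x\rangle$ over $S$. The orthogonal projection onto $V_{t-1}$ maps $S$ into itself, so we may assume $s\in V_{t-1}$. Since the maximum is positive and $T$ is a cone, $\pi_k(s)=1/2$. Therefore $\ell_k(s)\ge1/2$. Put

$$s':=s+\tfrac1M\big(\ell_k(s)-\tfrac12\big)\tilde e_t .$$

The constraints of index $j<t$ are unchanged, and $\pi_j(s')=\ell_j(s')=1/2$ for $j\ge t$. Hence $s'\in S\cap V_t$, $\langle s',x\rangle=\sigma_S(x)$ and $\langle w,s'\rangle=1$. ∎

The role of the constraints is to make each new coordinate $\tilde e_t$ available at no cost, in exactly the amount needed to return to the hyperplane. The second construction obtains the same effect by tilting the cone.

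**Proposition 2.4.** *For each $k\ge1$ and $M\ge1$ there is a chain of length $k$ with $\|w\|^2\le32kM^2$ such that, for $s\in T$,*

$$\operatorname{dist}(s,S)\le\|s\|/M\ \text{ if }\|s\|\le\tfrac12,\qquad s\in S\ \text{ if }\|s\|\le\tfrac1{4\sqrt k}.$$

*Proof.* Put $e_i':=e_i+\tilde e_i/M$, $w:=4\sum_i(e_i-M\tilde e_i)$ and

$$S:=\tfrac14\operatorname{conv}\{0,e_1,\dots,e_k\}+\Big\{\sum_i\beta_ie_i':\ \beta\ge0,\ \|\beta\|\le\tfrac12\Big\}.$$

The elements of $S$ have norm at most $1/4+1/\sqrt2<1$.

The cone $T$ consists of the points $s=\sum\alpha_ie_i+\sum\beta_ie_i'$ with $\alpha,\beta\ge0$. For such a point, $\|\alpha+\beta\|\le\|s\|$. If $\|s\|\le1/2$, then $\sum(\alpha_i+\beta_i)e_i'$ lies in $S$, at distance $\|\alpha\|/M\le\|s\|/M$ from $s$. If $\|s\|\le1/(4\sqrt k)$, then $\sum\alpha_i\le1/4$ and $\|\beta\|\le 1/2$, so $s\in S$.

Let $x\in V_{t-1}$. The points $0,e_t,\dots,e_k$ are all orthogonal to $x$. So the maximum of $\langle\cdot,x\rangle$ over the first summand of $S$ is attained at some $e_i/4$ with $i\le t$. Over the second summand it is attained in $V_{t-1}$. We conclude with $\langle w,e_i/4\rangle=1$ and $\langle w,e_i'\rangle=0$. ∎

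## 3. On the complexity of a degenerate minimum

### 3.1. Bounding the complexity from below

We turn a chain into a function by placing the minimizer slightly outside $V_k$. The hyperplane $\langle w,\cdot\rangle=1$ then produces a direction orthogonal to everything the oracle returns.

Two devices in the proof are standard: decreasing offsets, which break ties [9], and a random rotation [1], [12]. What needs care here is to introduce the offsets without destroying (1).

**Lemma 3.1.** *Let $(S,w)$ be a chain of length $k$, let $C>1$, and put*

$$\lambda:=\min\{1,C-1\},\qquad\gamma:=\frac1{25C},\qquad\rho:=\frac{\gamma}{(1+\lambda)\|w\|}.$$

*Let $n$ be large enough. For every randomized method making $k$ queries in $\mathbb R^n$, each answered by $\varphi(x)$ and $\partial\varphi(x)$, there is a function $\varphi$ with the following properties.*

*(i) The function $\varphi-\frac12\|\cdot\|^2$ is convex. The minimizer $z$ of $\varphi$ has norm $\rho$. The set $\partial\varphi(z)$ is the image of $S$ under a linear isometry and is orthogonal to $z$. Condition (1) holds.*

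*(ii) With probability at least $3/4$, the output $y$ satisfies $\|y-z\|\ge\rho/2$, and also $|\langle y,z\rangle|\le2\gamma\rho$ if $\|y\|=1$.*

*Proof.* **A flag of subspaces.** Adjoin a unit vector $a$ orthogonal to $V_k$. Let $H:=\mathbb Ra\oplus V_k$ and $D:=\dim H$. With $P_t$ the orthogonal projection onto $V_t$, define for $0\le t\le k$

$$u_t:=a+\gamma\frac{P_tw}{\|w\|},\qquad E_t:=(\mathbb Ra\oplus V_t)\cap u_t^\perp,\qquad \nu_t:=\lambda\rho\,\frac{u_t}{\|u_t\|^2}.$$

Then $1\le\|u_t\|^2\le2$. Since $u_t-u_{t-1}$ is orthogonal to $\mathbb Ra\oplus V_{t-1}$, we have $\{0\}=E_0\subset E_1\subset\dots\subset E_k$.

Let $1\le t\le k$ and $x\in E_{t-1}$. Apply Definition 2.2 to the component of $x$ in $V_{t-1}$. This gives $s\in S\cap V_t$ with $\langle s,x\rangle=\sigma_S(x)$ and

$$\langle s-\rho a-\nu_t,u_t\rangle=\gamma/\|w\|-\rho-\lambda\rho=0.$$

Thus $s-\rho a-\nu_t$ belongs to

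$$G_t:=(S-\rho a-\nu_t)\cap E_t .$$

In particular $G_t$ is nonempty.

**The pieces.** Put $b_t:=\frac{\lambda\rho^2}{4}\cdot\frac{k+1-t}{k+1}$, and define on $H$

$$F_t:=\sigma_{G_t}+b_t\quad(1\le t\le k),\qquad F_{k+1}:=\sigma_S-\rho\langle a,\cdot\rangle .$$

These functions are $2$-Lipschitz, because $(1+\lambda)\rho\le1$. For $t\le k$, the definition of $G_t$ gives

$$F_t(x)\le F_{k+1}(x)-\langle\nu_t,x\rangle+b_t\quad\text{for all }x\in H.\tag{3}$$

On $E_{t-1}$ the term $\langle\nu_t,x\rangle$ vanishes, and the point $s$ found above gives equality in (3). Hence, on $E_{t-1}$, we have $F_j=F_{k+1}+b_j$ for all $j\ge t$. The Lipschitz property now yields

$$\operatorname{dist}(x,E_{t-1})<\zeta:=\frac{\lambda\rho^2}{16(k+1)}\quad\Longrightarrow\quad F_t(x)>F_j(x)\ \text{ for all }j>t.\tag{4}$$

Next we check that the offsets fit under the quadratic remainder. Writing $x=\rho a+h$, we have

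$$-\langle\nu_t,x\rangle+b_t\le\frac\lambda2\|h\|^2+\frac{\|\nu_t\|^2}{2\lambda}-\rho\langle\nu_t,a\rangle+b_t=\frac\lambda2\|h\|^2-\frac{\lambda\rho^2}{2\|u_t\|^2}+b_t\le\frac\lambda2\|h\|^2.\tag{5}$$

**The function.** Let $W:H\to\mathbb R^n$ be a linear isometry. Put $R:=12/\lambda$ and, for $1\le t\le k+1$,

$$\varphi^t(x):=\tfrac12\|x\|^2+\max\{3\|x\|-R,\ F_1(W^\top x),\dots,F_t(W^\top x)\}.$$

Take $\varphi:=\varphi^{k+1}$ and $z:=\rho Wa$. With $h=x-z$,

$$\tfrac12\|x\|^2+F_{k+1}(W^\top x)=\sigma_{WS}(h)+\tfrac12\|h\|^2-\tfrac12\rho^2 .$$

By (3) and (5), each $F_t(W^\top x)$ exceeds $F_{k+1}(W^\top x)$ by at most $\frac\lambda2\|h\|^2$. The same is true of $3\|x\|-R$, because $F_{k+1}(W^\top x)\ge-\|x\|$ and

$$4\|x\|-R\le4\|h\|+4-12/\lambda\le\tfrac\lambda2\|h\|^2 .$$

Therefore

$$\sigma_{WS}(h)+\tfrac12\|h\|^2\le\varphi(x)+\tfrac12\rho^2\le\sigma_{WS}(h)+\tfrac{1+\lambda}2\|h\|^2 .$$

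This proves (i), for every $W$.

**The queries.** Choose $W$ uniformly at random. Consider the fictitious run in which the $t$-th query $x_t$ is answered with the value and subdifferential of $\varphi^t$. Call its output $x_{k+1}$.

The function $\varphi^t$ depends on $W$ only through $W|_{E_t}$. So $x_t$ is determined by the random seed of the method and by $W|_{E_{t-1}}$. Condition on these data. For each unit vector $e\in H$ orthogonal to $E_{t-1}$, the vector $We$ is uniform on the unit sphere of a subspace of dimension at least $n-D$. Consequently the conditional mean of $\operatorname{dist}(W^\top x_t,E_{t-1})^2$ is at most $D\|x_t\|^2/(n-D)$.

Take $n\ge D+4(k+1)D(R+1)^2/\zeta^2$. By Markov's inequality and a union bound, with probability at least $3/4$ every $t\le k+1$ satisfies

$$\|x_t\|>R+1\quad\text{or}\quad\operatorname{dist}(W^\top x_t,E_{t-1})<\zeta .$$

On this event $\varphi^t=\varphi$ near $x_t$ for each $t\le k$. In the first case this is because $3\|x\|-R>2\|x\|+1$ dominates all the other pieces; in the second it follows from (4). The fictitious run is then the true run, and $y=x_{k+1}$.

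If $\|y\|>R+1$, both conclusions in (ii) are clear. Otherwise $|\langle W^\top y,u_k\rangle|\le\zeta\|u_k\|$. Since $\zeta\le\rho/32\le\gamma/32$, we obtain

$$\|y-z\|\ge\frac{\rho}{\|u_k\|}-\zeta\ge\frac\rho2,\qquad|\langle y,Wa\rangle|\le\gamma\|y\|+\sqrt2\,\zeta\le\gamma\|y\|+\gamma .$$

Averaging over $W$ shows that some fixed $W$ satisfies (ii). ∎

**Theorem 3.2.** *Let $c:=\gamma^2/4096$ and $1\le k\le c\,\mu(\varepsilon)$. Then the function in Lemma 3.1 can be taken in $\mathcal F(C,\delta,\theta)$, with $\rho^2>8\varepsilon$. In particular, $Q(\varepsilon)>c\,\mu(\varepsilon)$ for $\varepsilon\le c^2$.*

*Proof.* Since $\rho\ge\gamma/(2\|w\|)$, it suffices to find a chain of length $k$ satisfying (2) and $\|w\|^2<\gamma^2/(32\varepsilon)$. We have $\mu\le\mu_1+\mu_2$, where

$$\mu_1:=\min\{1/\varepsilon,\ 1/(\delta\sqrt\varepsilon)\},\qquad\mu_2:=\theta^2/\varepsilon .$$

If $k\le2c\mu_1$, use Proposition 2.3. Otherwise $k\le2c\mu_2$, so $\theta>0$, and we use Proposition 2.4 with $M=1/\theta$. In both cases $\|w\|^2\le64c/\varepsilon=\gamma^2/(64\varepsilon)$.

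By (1) and Lemma 3.1(ii), $\varphi(y)-\varphi(z)\ge\rho^2/8>\varepsilon$ with probability at least $3/4$. Finally, $\mu(\varepsilon)\ge\varepsilon^{-1/2}$ for $\varepsilon\le1$, so $k=\lfloor c\mu(\varepsilon)\rfloor$ is admissible when $\varepsilon\le c^2$. ∎

### 3.2. Bounding the complexity from above

The idea is as follows. At distance $\rho$ from $z$, a subgradient is an element of $S$ plus an informative term of size $\rho$. Averaging $m$ suitable subgradients gives a vector $q$ of size $1/\sqrt m$, so averaging alone needs $m\approx\rho^{-2}$.

However, $q$ is almost in the cone $T$. It can therefore be enlarged to norm about $\delta$ and remain almost in $S$. We approximate this enlarged vector by a second average, scale it back, and subtract it from $q$. The two errors multiply, which leaves $1/(\delta m)$. The informative term survives because the second average carries a small weight.

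Cancelling the nonsmooth part of a subgradient is also the principle of the tangent step in [2], where the cancellation takes place in a subspace. Our first two runs below are a restart in the spirit of [3]. The fourth is a form of the approximate Carathéodory procedure of [8].

Write $f:=\varphi-\varphi(z)$. Fix a ball $X\ni z$ and an integer $m$. A *run* from $y_1\in X$, with tilt $v$ and step $\eta$, is the iteration

$$y_{i+1}:=\operatorname{Proj}_X\big(y_i-\eta(g_i-v)\big),\qquad g_i\in\partial\varphi(y_i),\qquad i=1,\dots,m .$$

It returns the averages $\bar y$ and $\bar g$ of $y_1,\dots,y_m$ and $g_1,\dots,g_m$. If $\|g_i-v\|\le L$ for all $i$, then for every $y\in X$

$$\|y_{i+1}-y\|^2\le\|y_i-y\|^2-2\eta\langle g_i-v,y_i-y\rangle+\eta^2L^2.\tag{6}$$

Summing, we get

$$\frac1m\sum_i\langle g_i-v,y_i-y\rangle\le\frac{\|y_1-y\|^2}{2\eta m}+\frac{\eta L^2}2 .\tag{7}$$

When $v=0$, convexity turns (7) and (6) into

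$$f(\bar y)\le f(y)+\frac{\|y_1-y\|^2}{2\eta m}+\frac{\eta L^2}2,\qquad\|\bar y-z\|^2\le\|y_1-z\|^2+m\eta^2L^2.\tag{8}$$

**Lemma 3.3.** *Let $\varphi\in\mathcal F(C,\delta,\theta)$, and put $A:=40C$, $\kappa:=1/(500A)$. Suppose $x$ and $\rho$ are given with $\|x-z\|\le\rho\le1$, and put*

$$\omega:=\frac1{\delta\rho}+\frac{\theta^2}{\rho^2}.$$

*With $O(\min\{\omega,\rho^{-2}\})$ subgradients, the constant depending only on $C$, one can compute $\hat x$ and $x^+$ such that*

$$f(\hat x)\le A\rho^2,\qquad\|x^+-z\|^2\le(1-2\kappa^2)\rho^2 .$$

*Proof.* Take $X:=B(x,4\rho)$, so that $B(z,3\rho)\subset X\subset B(z,5\rho)$. By Proposition 2.1(ii), every subgradient $g$ at a point of $X$ satisfies

$$\operatorname{dist}(g,S)\le10C\rho .\tag{9}$$

Suppose first that $\omega\rho^2>\kappa^4/36$. Make one run from $x$ with $v=0$, $m=\lceil64A^2/\rho^2\rceil$ and $\eta=\rho/(A\sqrt m)$. Here $L=A$ is valid, and (8) gives $f(\bar y)\le\rho^2/8$. Hence $\|\bar y-z\|\le\rho/2$, and $\hat x=x^+=\bar y$ will do.

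From now on assume $\omega\rho^2=\rho/\delta+\theta^2\le\kappa^4/36$, and put $m:=\lceil\omega/\kappa\rceil$. Then

$$\delta m\ge\frac1{\kappa\rho},\qquad\frac\theta{\sqrt m}\le\rho,\qquad\delta\sqrt m\ge\frac6{\kappa^2},\qquad\theta\le\frac{\kappa^2}6,\qquad Am\rho^2\le\frac1{100}.\tag{10}$$

Also $10C\rho\le1$, so $L=3$ is valid for every tilt of norm at most $1$. We make four runs of length $m$.

**First run.** Start from $x$, with $v=0$ and $\eta=\kappa\rho/(3\sqrt m)$. Call the result $x'$. By (8) with $y=z$,

$$f(x')\le\frac{3\rho}{\kappa\sqrt m},\qquad\|x'-z\|^2\le(1+\kappa^2)\rho^2\le4\rho^2 .$$

Proposition 2.1(i) and (10) give

$$\|(x'-z)_T\|\le r:=\frac{3\rho}{\kappa\delta\sqrt m}+2\theta\rho\le\kappa\rho .$$

**Second run.** Start from $x'$, with $v=0$ and $\eta=r/(3\sqrt m)$. Call the result $\hat x$, and put $h:=\hat x-z$.

The point $y:=z+(x'-z)_N$ lies in $X$ and within $r$ of $x'$. By (1) and Proposition 2.1(i), $f(y)\le2C\rho^2$. Hence (8) and (10) give

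$$f(\hat x)\le2C\rho^2+\frac{3r}{\sqrt m}\le17C\rho^2,\qquad\|h\|^2\le(1+2\kappa^2)\rho^2\le4\rho^2.\tag{11}$$

Since $\sigma_S(h)\le f(\hat x)$, it follows from (9) and (11) that

$$\langle g,h\rangle\le A\rho^2\quad\text{for every subgradient }g\text{ at a point of }X.\tag{12}$$

**Third run.** Start from $\hat x$, with $v=0$ and $\eta=\rho^2/200$. Call $q$ the average subgradient.

We have $-\langle g_i,y_i-\hat x\rangle\le f(\hat x)\le A\rho^2$. So (6) with $y=\hat x$ gives $\|y_i-\hat x\|^2\le Am\rho^4\le\rho^2/100$. Consequently

$$\alpha:=\frac1m\sum_i\langle g_i,y_i-z\rangle\ \ge\ \frac1{2m}\sum_i\|y_i-z\|^2\ \ge\ \max\Big\{0,\ \frac{\|h\|^2}4-\frac{\rho^2}{200}\Big\}.$$

Let $e$ be a unit vector with $\langle q,e\rangle=\|q\|$. For $0\le t\le\rho$, the point $y=\hat x-te$ lies in $X$, and (7) reads

$$\alpha-\langle q,h\rangle+t\|q\|\le\frac{100t^2}{m\rho^2}+\frac{9\rho^2}{400}.$$

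Take first $t=0$. Then take $t=\rho^2\sqrt m\le\rho$ and use (12). We obtain

$$\langle q,h\rangle\ge\frac{\|h\|^2}4-\frac{11\rho^2}{400},\qquad\|q\|\le\frac{A+101}{\sqrt m}\le\frac{4A}{\sqrt m}.\tag{13}$$

**Fourth run.** Put $\Lambda:=4A/(\delta\sqrt m)$. By (10), $A\Lambda\le A^2\kappa^2\le1/32$. Start from $\hat x$, with tilt $v:=q/\Lambda$ and step $\eta=\rho/(3\sqrt m)$. With $\bar g$ the average subgradient of this run, put

$$d:=q-\Lambda\bar g=-\Lambda(\bar g-v).$$

By (13), $\|v\|\le\delta$. By (9), and because $T$ is a convex cone containing $S$, we have $\operatorname{dist}(v,T)\le A\rho/\Lambda$. Applying (2) to $v_T$, we find $s\in S$ with

$$\|v-s\|\le A\rho/\Lambda+\theta\delta .$$

Now $f(y_i)\ge\langle s,y_i-z\rangle$, and $\langle q,h\rangle\ge-\rho^2$ by (13). Therefore

$$\langle g_i-v,y_i-\hat x\rangle\ge f(y_i)-\langle v,y_i-z\rangle-f(\hat x)+\langle v,h\rangle\ge-5\rho\|v-s\|-A\rho^2-\frac{\rho^2}\Lambda .$$

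Apply (7) with $y=\hat x-\rho e$, where $e$ is now a unit vector with $\langle\bar g-v,e\rangle=\|\bar g-v\|$. The right-hand side of (7) equals $3\rho/\sqrt m$. Multiplying by $\Lambda/\rho$ and using (10), we get

$$\|d\|\le\frac{3\Lambda}{\sqrt m}+5\Lambda\theta\delta+5A\rho+\Lambda A\rho+\rho\le\frac{12A}{\delta m}+\frac{20A\theta}{\sqrt m}+7A\rho\le40A\rho .$$

On the other hand, (12) and (13) give

$$\langle d,h\rangle\ge\langle q,h\rangle-\Lambda A\rho^2\ge\frac{\|h\|^2}4-\frac{\rho^2}{16}.$$

**The step.** Put $\tau:=16\kappa^2$ and $x^+:=\hat x-\tau d$. Since $\tau(40A)^2\le1/8$, (11) yields

$$\|x^+-z\|^2\le\Big(1-\frac\tau2\Big)\|h\|^2+\frac\tau4\rho^2\le\big[(1-8\kappa^2)(1+2\kappa^2)+4\kappa^2\big]\rho^2\le(1-2\kappa^2)\rho^2 .$$

We have used $4m=O(\omega)$ subgradients, and $\omega\le\rho^{-2}$ in the present case. ∎

**Theorem 3.4.** *For $0<\varepsilon\le1$, a deterministic method reaches accuracy $\varepsilon$ on $\mathcal F(C,\delta,\theta)$ with at most $c'\mu(\varepsilon)$ subgradients, where $c'$ depends only on $C$.*

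*Proof.* Start from $x=0$ and apply Lemma 3.3 repeatedly, with $\rho_j^2=(1-2\kappa^2)^j$ for $j=0,1,\dots$. At the first $j$ with $A\rho_j^2\le\varepsilon$, return $\hat x$.

The last radius satisfies $\rho_j^2\ge\varepsilon/(2A)$, so the last stage costs $O(\mu(\varepsilon))$. From one stage to the next, $\min\{\omega,\rho^{-2}\}$ increases by a factor at least $(1-2\kappa^2)^{-1/2}$. The total cost is therefore $O(\mu(\varepsilon))$ as well. ∎

Theorems 3.2 and 3.4 together prove Theorem 1.1. The method uses (1) only for $\|h\|\le10$, and the left inequality in (1) may be replaced by ordinary quadratic growth, $f(z+h)\ge\frac12\|h\|^2$.

A curved set $S$ satisfies (2) for many pairs $(\delta,\theta)$, and one can choose among them.

**Corollary 3.5.** *Let $p>1$. In the definition of the class, replace (2) by*

$$\operatorname{dist}(s,S)\le\|s\|^p\quad\text{for all }s\in T\cap B(0,1/2).$$

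*Then, for small $\varepsilon$ and with positive constants depending only on $C$ and $p$,*

$$c_1\,\varepsilon^{-\max\{1/p,\,1/2\}}\le Q(\varepsilon)\le c_2\,\varepsilon^{-p/(2p-1)} .$$

*Proof.* Condition (2) holds with $\theta=\delta^{p-1}$ for every $\delta\le1/2$. The upper bound follows from Theorem 3.4 with $\delta=\frac12\varepsilon^{1/(4p-2)}$.

The class contains $\mathcal F(C,1/2,0)$, which gives the exponent $1/2$ in the lower bound. For the exponent $1/p$, take $M=(4\sqrt k)^{p-1}$ in Proposition 2.4. The resulting set satisfies the new condition, and $\|w\|^2=O(k^p)$. Lemma 3.1 then gives an error at least a constant times $k^{-p}$. ∎

For instance, when $S$ is a ball of radius $1/2$ with $0$ on its boundary, one has $p=2$, and $O(\varepsilon^{-2/3})$ subgradients suffice. The two exponents in Corollary 3.5 have the same limits as $p\to1$ and as $p\to\infty$. They differ in between, and we have not determined the exact exponent for this class.

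## 4. The cost of a tangential regularization

Let $\Phi$ be the Moreau-Yosida regularization of $\varphi$. Let $\phi_T$ be the tangential regularization, defined as in (20) of [5] by

$$\phi_T^*(s)=\varphi^*(s)+\tfrac12\|s_T\|^2 .$$

The gradient of $\Phi$ is Lipschitzian, and Proposition 4.2 of [5] shows that $\partial\phi_T$ is radially Lipschitzian at $z$. The lower bound of Section 3 applies already to one rough evaluation of either object.

**Theorem 4.1.** *Let $1\le k\le c\,\mu(\varepsilon)$, with $c$ as in Theorem 3.2, and let $n$ be large enough. For every randomized method that makes $k$ queries in $\mathbb R^n$ and returns a vector $\hat g$, there is a strongly convex $\varphi\in\mathcal F(C,\delta,\theta)$ with $\|z\|^2>8\varepsilon$ such that, with probability at least $3/4$,*

$$\|\hat g-g\|>\frac{\|g\|}{24C}\quad\text{for }g=\nabla\Phi(0)\text{ and for every }g\in\partial\phi_T(0).$$

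*Proof.* Apply Theorem 3.2 to the method which returns $y:=-\hat g/\|\hat g\|$, or any unit vector if $\hat g=0$. We claim that each $g$ in the statement is nonzero and satisfies

$$-\langle g,z\rangle\ge\frac{\rho\|g\|}{6C}.\tag{14}$$

By Lemma 3.1(i), $\langle g,x-z\rangle\ge\|x-z\|^2$ whenever $g\in\partial\varphi(x)$.

If $g=\nabla\Phi(0)$, then $g\in\partial\varphi(-g)$. Hence

$$-3\langle g,z\rangle\ge2\|g\|^2+\rho^2\ge2\rho\|g\|,$$

which shows that $g\neq0$ and implies (14).

If $g\in\partial\phi_T(0)$, then $0\in\partial\varphi^*(g)+g_T$, that is, $g\in\partial\varphi(-g_T)$. Put $t:=\|g_T\|$. Since $z$ is orthogonal to $T$,

$$-\langle g,z\rangle\ge\rho^2+2t^2\ge\tfrac12\rho(\rho+t),$$

so again $g\ne0$. Proposition 2.1(ii) gives $\|g\|\le t+\operatorname{dist}(g,S)\le3C(\rho+t)$, and (14) follows.

Now suppose $\|\hat g-g\|\le\|g\|/(24C)$ for one of these $g$. Then $\big\|y+g/\|g\|\big\|\le1/(12C)$, and (14) gives

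$$\langle y,z\rangle\ge\frac{\rho}{12C}>2\gamma\rho .$$

By Lemma 3.1(ii), this has probability at most $1/4$. ∎

Take $\theta=0$ and $\rho\le\delta$. At points whose distance to the minimizer is at least $\rho$, one subgradient of the tangential regularization can thus require a number of queries of order $1/(\delta\rho)$, even at a fixed relative accuracy. By Theorem 3.4, the same order of queries suffices to minimize $\varphi$ to accuracy $\rho^2$.
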